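# A Quasi-Polynomial Approximation Scheme for Windowed and Discounted Lifelong MAPF on Planar Maps of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling-Horizon Collision Resolution (RHCR) handles Lifelong Multi-Agent Path Finding (L-MAPF) by repeatedly planning a window of $H$ collision-free steps. DeWeese, Li and Qu (2026) showed that RHCR and a group decentralized variant are near-optimal for discounted reward, provided that an $\epsilon$-optimal window solver is available. We ask whether such a solver can be efficient when a group may contain the whole fleet.

For planar maps with $N$ cells and maximum degree $\Delta$, we give a deterministic solver that attains a $1-\epsilon$ fraction of the optimal window reward in time $2^{\mathrm{poly}(H,\Delta,1/\epsilon,\log N)}$. It allows any density of agents and any nonnegative reward for each agent's own route. For fixed discount and accuracy, and known goal lists, RHCR therefore becomes near-optimal on every grid map with quasi-polynomial time per plan. In contrast, on fully occupied grids with two floors, the optimal discounted reward is NP-hard to estimate within a small additive constant, for every fixed discount. The main tool is a lemma that describes the traffic across a long planar cut with polylogarithmically many bits, at a small loss in reward.

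## 1 Introduction

In multi-agent path finding (MAPF), agents move on a map without sharing a cell or exchanging cells. In **Lifelong MAPF**, each agent works through a list of goals. A standard approach is RHCR (Li et al. 2021), which plans $H$ steps, executes the first $\alpha$, and plans again.

DeWeese, Li and Qu (2026) analyzed RHCR under a discount factor $\gamma$. If the window solver has error $\epsilon$, they bound the loss by
$$\frac{2\gamma^H}{(1-\gamma)^2}+\frac{\epsilon}{1-\gamma}.$$
They give a similar bound for Group Decentralized RHCR (GD-RHCR), which plans separately for each connected component of the agents' visibility graph.

A constant horizon makes the first term small. The cost of making the second term small is left unaddressed. The GD-RHCR bound puts no limit on group size, and on a crowded map one group can contain every agent. This leads to our question:

*(∗) Can the $\epsilon$-optimal solver assumed by these guarantees be built efficiently, however large the groups become?*

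### 1.1 Contributions

We show that the answer depends on the topology of the map.

**A solver for planar maps.** On planar maps of bounded degree, a $(1-\epsilon)$-optimal collision-free window can be computed in quasi-polynomial time whenever $H$ and $1/\epsilon$ are at most polylogarithmic in $N$ (Theorem 6.1). Rewards may be arbitrary nonnegative functions of single routes. We assume nothing about obstacles or free space.

**RHCR without an oracle.** On these maps, with known goal lists and fixed $\gamma$ and $\epsilon$, RHCR comes within $\epsilon$ of the optimal discounted reward per agent using quasi-polynomial time per plan (Theorem 6.2).

**Hardness with two floors.** The same accuracy is NP-hard to reach on fully occupied grids with two floors, for every fixed $\gamma$ and some $\epsilon>0$ (Theorem 4.1). The number of lifts between the floors matters: with polylogarithmically many, our solver remains quasi-polynomial.

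These are results about worst-case complexity. The exponent in our running time is large, and we do not propose the solver for deployment.

## 2 Related Works

**Windowed MAPF.** Anytime PIBT (Gandotra et al. 2025) and finite-horizon conflict-based search (Li et al. 2026) reach optimal windows by searches that can take exponential time. On grids, deciding whether all agents can reach their goals within a fixed number of steps is NP-hard (Eiben, Ganian and Kanj 2023). Makespan has a constant-factor approximation on obstacle-free grids (Demaine et al. 2019). We know of no earlier approximation scheme for collision-free window reward at arbitrary density.

**Planning in Groups.** The guarantees of DeWeese, Li and Qu build on Locally Interdependent Multi-Agent MDPs (DeWeese and Qu 2024). Wang, Cao and Tang (2026) cap the team size and bound the loss by the pair rewards cut between teams. Their bound needs bounded pair rewards, so it does not cover forbidden collisions.

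**Planar Approximation Schemes.** Baker's (1994) method removes a small part of a planar graph and solves the remaining pieces. Mezei, Wrochna and Živný (2021) extend it to maximization under hard constraints, provided that some value can be substituted for any variable without breaking feasibility. MAPF has no such value, since an agent that stops is hit by its follower.

**Techniques We Build On.** The recursion over guessed separators follows Adamaszek and Wiese (2013), Har-Peled (2014), and Pilipczuk, van Leeuwen and Wiese (2018). Our separator lemma is modeled on the Voronoi separators of the last paper, from which we take the term "spoke". Giving cuts short descriptions is the idea behind Arora's (1998) portals. The time-expanded flow view of MAPF is standard (Yu and LaValle 2013). One step of our cut lemma is a norm-increment argument of the kind used for coresets (Bădoiu and Clarkson 2003). Our reduction passes through a relative of the APX-hard cycle cover problems of Bläser and Manthey (2005).

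## 3 Motivation: Why Small Groups Are Not Enough

A natural approach to (∗) is to split large groups into small ones and accept some loss at the borders.

**Failure of Local Planning:** Fill a ring of $n$ cells with agents. At each step the ring rotates as a whole or stands still. Give each agent one adjacent goal, worth $1/n$. Consider a deterministic collision-free rule in which each action depends only on agents within a distance less than $\lfloor n/2\rfloor$.

Changing one goal cannot change the action of the opposite agent, so it cannot change the ring's move. Changing the goals one at a time shows that the first move is the same whether all goals lie clockwise or all lie counterclockwise. In one of these states the rule loses at least $\gamma-\gamma^2$, however large $n$ is.

**Agreeing on Traffic:** Neighboring regions must therefore agree on the traffic between them. A balanced cut of a grid can need $\Omega(\sqrt N)$ cells, so there are too many traffic patterns to enumerate. However, a long cut on a planar map can be surrounded by many parallel connected layers, which we call *fences*. A little spare capacity on each fence lets traffic shift sideways. We will show that only a few aggregate quantities must then be agreed on.

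## 4 Theory: The Window Problem and Its Hardness

**Motion Model:** A map is a connected simple graph $G$ with $N\ge2$ cells and maximum degree $\Delta$. Grid maps are planar and have $\Delta\le4$. There are $n\le N$ agents on distinct cells. At each step, every agent waits or moves to a neighbor. Two agents may not share a cell or swap cells. Following another agent and rotating around a cycle are allowed.

**Window Problem:** A *route* is a sequence $p=(v_0,\dots,v_H)$ of moves and waits from some agent's start. Each route has a given rational reward $w(p)\ge0$. A *plan* is a collision-free choice of one route for every agent. Write $w(\mathcal R)$ for the total reward of a set of routes, and $\mathrm{OPT}$ for the largest reward of a plan.

**Discounted L-MAPF:** Each agent has a known list of goals. If it is on its current goal at time $t$, it earns $\gamma^t/n$, and its next goal, if any, becomes current at time $t+1$. Let $V^*(s)$ be the best total over collision-free motions from state $s$. DeWeese, Li and Qu represent collisions by a large penalty and require their solver to avoid them. We forbid collisions throughout.

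**Hardness with Two Floors:** A *two-floor grid* consists of two grid maps, with some vertically aligned cells joined by edges called lifts.

**Theorem 4.1.** *For every fixed $\gamma\in(0,1)$ there is $\epsilon>0$ such that estimating $V^*(s)$ within $\epsilon$ is NP-hard on two-floor grids. This holds for fully occupied maps of maximum degree 3 with at most one goal per agent. It also holds for the best discounted reward of a window of any sufficiently large fixed length.*

Deleting every $b$-th row and column of a two-floor grid, at a suitable offset, removes at most a $2/b$ fraction of its cells. The remaining pieces have at most $2b^2$ cells each. So the existence of cheap partitions into small pieces cannot by itself yield a solver.

## 5 Our Method: Fenced Planning

The solver has four components and is summarized in Algorithm 1. Formal definitions are in Appendix A, and parameters are set in Appendix B.3.

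**Fractional Traffic:** A plan is a flow in a time-expanded network. To *commit* to a route, we require almost one unit of flow on its arcs and almost none on the opposing arcs. We seek a valuable set of routes whose commitments admit a fractional flow. One minimum-cost flow computation then produces a plan that keeps nearly all of their reward.

**Slack:** Mixing a plan with a little uniform traffic moves every move arc away from its bounds. Each cut uses up a small amount $\delta$ of this slack.

**Short Advice for a Cut:** To cut out a set $P$ of cells, we guess a few approximate linear measurements of the unknown flow, called *tests*. Among flows that pass the tests, we take the values of least Euclidean norm on the arcs touching $P$. If $P$ has enough fences, some short list of tests makes these values compatible with all valuable routes outside the fences.

**Separators with Room for Fences:** We split each region along a few shortest paths. They are chosen so that their fences enclose little reward. We give up that reward and recurse.

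**Algorithm 1: PLAN$(R,I,j)$**, for a connected region $R$, arc bounds $I$ and depth $j$.

1. If an $(R,I)$-flow exists, record it with the empty set of routes.
2. If $j<L$, try every advice string describing at most $\Gamma$ cuts:
   - Set $Q\gets R$ and $I'\gets I$.
   - For cut $i=0,1,\dots$, read cells $P\subseteq Q$, routes $\mathcal R_P$ inside $Q$, and tests. Set $I'\gets I'[\mathcal R_P]$. Compute $u=\mathrm{DECODE}(Q,I',P,\sigma_0-(j\Gamma+i)\delta,\text{tests})$. Fix the arcs touching $P$ to $u$, and remove $P$ from $Q$.
   - Call PLAN$(R',I',j+1)$ on every component $R'$ of $G[Q]$.
   - If no step failed, record the union of the routes and the combined flow.
3. Return the record of largest reward, or fail if there is none.

## 6 Theory: Near Optimality of Fenced Planning

**Theorem 6.1.** *Let $G$ be planar and $\epsilon\in(0,1)$. A plan of reward at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
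$$2^{\mathrm{poly}(H,\Delta,1/\epsilon,\log N)}$$
*times a polynomial in the bit length of the rewards. If instead we are given $q$ cells whose deletion makes $G$ planar, the same holds with $q$ as a further argument of the polynomial in the exponent.*

A two-floor grid with $q$ lifts becomes planar after deleting one end of each lift, so the second statement applies to it.

The theorem also covers the windowed sum of costs. For a goal $g$, let a route cost $|\{t<H:v_t\ne g\}|+\mathrm{dist}(v_H,g)$. The reward $\mathrm{dist}(v_0,g)+2H-\text{cost}$ lies in $[0,2H]$. Running the solver with accuracy $\epsilon/(2H)$ thus minimizes the total cost within an additive $\epsilon n$.

**Theorem 6.2.** *On a planar map with known goal lists, run RHCR with the solver of Theorem 6.1 at accuracy $\epsilon_1$, with horizon $H$ and any replan window $1\le\alpha\le H$. Then*
$$V^*(s)-V^{RHCR}(s)\le\frac{\epsilon_1+\gamma^H}{(1-\gamma)^2}.$$
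*In particular, loss at most $\epsilon$ is attained in time $2^{\mathrm{poly}(\Delta,\,1/\epsilon,\,1/(1-\gamma),\,\log N)}$ per plan.*

The inequality is the RHCR bound of DeWeese, Li and Qu, adapted to our model. The new part is the running time.

## 7 Conclusion and Future Work

For fixed discount and accuracy, the solver assumed by RHCR's guarantee can be built in quasi-polynomial time on planar maps of bounded degree. On two-floor grids this is impossible for small $\epsilon$ unless NP has quasi-polynomial algorithms. We do not know whether planar maps admit a polynomial-time scheme, and our results do not address undiscounted throughput. It would also be interesting to learn whether practical planners can split a large group by exchanging a few traffic totals.

## References

- Adamaszek, A.; Wiese, A. 2013. Approximation schemes for maximum weight independent set of rectangles. *FOCS*.
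- Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*.
- Bădoiu, M.; Clarkson, K. 2003. Smaller core-sets for balls. *SODA*.
- Baker, B. 1994. Approximation algorithms for NP-complete problems on planar graphs. *JACM*.
- Bläser, M.; Manthey, B. 2005. Approximating maximum weight cycle covers in directed graphs with weights zero and one. *Algorithmica*.
- Demaine, E.; Fekete, S.; Keldenich, P.; Meijer, H.; Scheffer, C. 2019. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SICOMP*.
- Demaine, E.; Fomin, F.; Hajiaghayi, M.; Thilikos, D. 2005. Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. *ACM TALG*.
- DeWeese, A.; Li, J.; Qu, G. 2026. A theoretical framework for parallel lifelong MAPF using group decentralized planning. arXiv:2608.17928.
- DeWeese, A.; Qu, G. 2024. Locally interdependent multi-agent MDP. *ICML*.
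- Eiben, E.; Ganian, R.; Kanj, I. 2023. The parameterized complexity of coordinated motion planning. arXiv:2312.07144.
- Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *JACM*.
- Gandotra, N.; et al. 2025. Anytime single-step MAPF planning with Anytime PIBT. arXiv:2504.07841.
- Har-Peled, S. 2014. Quasi-polynomial time approximation scheme for sparse subsets of polygons. *SoCG*.
- Hoffman, A. 1960. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proc. Sympos. Appl. Math.* 10.
- Kozlov, M.; Tarasov, S.; Khachiyan, L. 1980. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*
- Li, J.; Pecora, F.; Zhang, R.; Zardini, G. 2026. Adaptive-horizon conflict-based search for closed-loop multi-agent path finding. arXiv:2602.12024.
- Li, J.; Tinka, A.; Kiesel, S.; Durham, J.; Kumar, T. K. S.; Koenig, S. 2021. Lifelong multi-agent path finding in large-scale warehouses. *AAAI*.
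- Mezei, B.; Wrochna, M.; Živný, S. 2021. PTAS for sparse general-valued CSPs. *LICS*.
- Pilipczuk, Mi.; van Leeuwen, E. J.; Wiese, A. 2018. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626.
- Wang, X.; Cao, C.; Tang, H. 2026. Reachability-certified subteam decomposition for locally interacting multi-agent MDPs. arXiv:2609.08366.
- Yu, J.; LaValle, S. 2013. Multi-agent path planning and network flow. *Algorithmic Foundations of Robotics X*.

## A MAPF as a Flow

Each cell $v$ has $2H$ nodes. The nodes $\mathrm{dep}(v,t)$, for $0\le t<H$, have supply $+1$. The nodes $\mathrm{arr}(v,t)$, for $1\le t\le H$, have supply $-1$. There is also an unconstrained root. The arcs are of two kinds.

- *Move arcs* go from $\mathrm{dep}(v,t)$ to $\mathrm{arr}(v',t+1)$, where $v'$ is $v$ or a neighbor. For $v\ne v'$, the arcs for $v\to v'$ and $v'\to v$ at the same time *oppose* each other.
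- *Vacancy arcs* go from $\mathrm{dep}(v,t)$ to $\mathrm{arr}(v,t)$ for $1\le t<H$, from the root to $\mathrm{arr}(v,H)$, and from $\mathrm{dep}(v,0)$ to the root if $v$ is initially empty.

An arc *touches* a set $Q$ of cells if it has an end at a cell of $Q$. A move arc with both ends in $Q$ is *inner* to $Q$. At most $5\Delta H$ arcs touch one cell.

*Bounds* $I$ for $Q$ give a closed interval $I_e\subseteq[0,2]$ to each arc touching $Q$. The interval is a single point for move arcs that are not inner. A *$(Q,I)$-flow* is a choice of $y_e\in I_e$ such that outflow minus inflow equals supply at every node of $Q$. All its values lie in $[0,1]$. It has *slack* $\sigma$ if $[y_e-\sigma,y_e+\sigma]\subseteq I_e$ on every inner arc.

Let $I^0$ assign $[0,2]$ to every arc of the whole map, and put
$$\theta=\frac{\epsilon}{12H},\qquad\sigma_0=\frac{\theta}{\Delta+1}.$$
For a set $\mathcal R$ of routes, the bounds $I[\mathcal R]$ intersect $I_e$ with $[1-2\theta,2]$ on arcs used by $\mathcal R$, and with $[0,2\theta]$ on arcs opposing them.

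**Lemma A.1.** *If $\mathcal R$ is part of a plan, then $I^0[\mathcal R]$ has a flow with slack $\sigma_0$.*

*Proof.* Let $x$ be the integral flow recording the plan's moves and empty cells. Let $z$ put $1/(\Delta+1)$ on every move between distinct cells, $1-\deg(v)/(\Delta+1)$ on every wait at $v$, and $0$ on vacancy arcs. Then $z$ is a flow, and $y=(1-\theta)x+\theta z$ lies in $[\sigma_0,1]$ on every move arc. Moreover, $y$ is at least $1-\theta$ on arcs of $\mathcal R$ and at most $\theta$ on opposing arcs. ∎

**Lemma A.2.** *If $I^0[\mathcal R]$ has a flow, then a plan of reward at least $(1-\epsilon/3)w(\mathcal R)$ can be computed from $\mathcal R$ in polynomial time.*

*Proof.* Consider the affine cost
$$f(y)=\sum_{p\in\mathcal R}w(p)\Big(\sum_{e\text{ used by }p}(1-y_e)+\sum_{e\text{ opposing }p}y_e\Big).$$
The given flow costs at most $4H\theta\,w(\mathcal R)=\epsilon w(\mathcal R)/3$. An integral minimum-cost flow $x$ for $I^0$ costs no more. Each bracket is a nonnegative integer at $x$, so the routes with bracket zero have total reward at least $(1-\epsilon/3)w(\mathcal R)$.

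Replace every pair of opposing arcs used by $x$ with two waits. The result is an integral flow in which those routes are intact. Each agent follows it from its start. It can always continue, because arriving at a cell by a move arc excludes that cell's vacancy arc at that time. There are no collisions, and all other agents earn nonnegative reward. ∎

## B Proofs

### B.1 Short Advice for a Cut

Fix $\delta\in(0,1)$ and an integer $J\ge1$, and put $\xi=\delta/(10\Delta HJ)$. A *test* is a constraint $|\varphi(y)-c|\le\xi$, where $\varphi$ is a signed sum of arc values and $c$ is an integer multiple of $\xi$.

$\mathrm{DECODE}(Q,I,P,\sigma,\text{tests})$ considers all $(Q,I)$-flows of slack $\sigma$ that pass the tests. It restricts them to the arcs touching $P$ and returns the unique restriction of least Euclidean norm. It fails if there is no such flow. This is a convex quadratic program, solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980).

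**Definition (fence system).** A fence system for $P$ in $Q$ consists of sets $P=W_0\subseteq W_1\subseteq\dots\subseteq W_k\subseteq Q$ and *fences* $D_i\subseteq W_i\setminus W_{i-1}$, for $1\le i\le k$, such that:

- $k\ge2$ is even and $|P|\le12k$;
- $D_i$ contains every cell of $W_i$ with a neighbor in $Q\setminus W_i$;
- $G[D_i]$ has at most $J$ components.

In the next lemma, $I^*$ stands for commitments that the algorithm does not know.

**Lemma B.1 (Cut Lemma).** *Let $I^*\subseteq I$ be bounds for $Q$, and let $y^*$ be a $(Q,I^*)$-flow with slack $\sigma\ge\delta$. Let $P\subseteq Q$ be nonempty, and assume one of the following.*

*(a) $P$ is a single cell, and $I^*$ differs from $I$ only on arcs inner to $Q\setminus P$.*

*(b) A fence system for $P$ is given, and $I^*$ differs from $I$ only on arcs inner to $Q\setminus W_k$.*

*Then there is a list of tests, of length $\mathrm{poly}(H,\Delta,J,1/\delta,\log N)$ bits, for which the output of DECODE extends to a $(Q,I^*)$-flow with slack $\sigma-\delta$ on the arcs inner to $Q\setminus P$.*

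*Proof.* Let $Q'=Q\setminus P$, and let $m\le5\Delta H|P|$ be the number of arcs touching $P$. A *candidate* is a $(Q,I)$-flow with slack $\sigma$. The letters $u,u'$ denote restrictions of candidates to these $m$ arcs, and $u^*$ is the restriction of the candidate $y^*$. Call $u$ *good* if it extends as required, and *bad* otherwise.

To *test* $\varphi$ means to add a test whose $c$ is within $\xi$ of $\varphi(y^*)$. Then $y^*$ passes, and every passing flow $y$ has $|\varphi(y)-\varphi(y^*)|\le2\xi$.

**Step 1: Obstructions.** Define $I^u_e=\{u_e\}$ if $e$ touches $P$. If $e$ is inner to $Q'$, let $I^u_e$ be $I^*_e$ shortened by $\sigma-\delta$ at both ends. Otherwise let $I^u_e=I^*_e$.

For a set $S$ of nodes of $Q'$, let $\mathrm{ex}_y(S)$ be its outflow minus its inflow minus its supply. For a sign $s=\pm1$, put
$$E_u(S,s)=\max\{s\cdot\mathrm{ex}_y(S):y_e\in I^u_e\text{ for all }e\}.$$
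Hoffman's (1960) circulation theorem, with all nodes outside $Q'$ merged into the root, says that $u$ is good exactly when $E_u(S,s)\ge0$ for all $S$ and $s$.

Let $\kappa(S)$ count the arcs inner to $Q'$ with exactly one end in $S$. On each of them, $y^*$ can move by $\delta$ in either direction. Hence
$$E_{u^*}(S,s)\ge\delta\kappa(S),\qquad|E_u(S,s)-E_{u'}(S,s)|\le\|u-u'\|_1\le m.\tag{1}$$
If $\kappa(S)=0$, a candidate restricting to $u$ respects $I^u$ on all arcs with one end in $S$, and has $\mathrm{ex}(S)=0$. Together with (1), this gives
$$E_u(S,s)<0\quad\Longrightarrow\quad1\le\kappa(S)<m/\delta.\tag{2}$$

In case (a), test each of the $m$ arcs. Then $\|u-u^*\|_1\le2\xi m\le\delta$, so $u$ is good by (1) and (2). From now on assume (b), so that $m\le60\Delta Hk$.

**Step 2: Splicing at a fence.** Let $\varphi_i(S;y)$ be the net flow from the nodes of $S$ in $D_i$ to the nodes of $Q\setminus W_i$. For every candidate $y$ with restriction $u$, and every $i$, we claim
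$$E_u(S,s)\ge\delta\kappa(S)-|\varphi_i(S;y)-\varphi_i(S;y^*)|.\tag{3}$$
Take the values of $y^*$ on arcs touching $Q\setminus W_i$, and those of $y$ elsewhere. No cell of $P$ has a neighbor in $Q\setminus W_i$, so this vector restricts to $u$. It respects $I^u$, with room $\delta$ on the arcs inner to $Q'$. It violates conservation only in $D_i$, and its excess on $S$ is $\varphi_i(S;y^*)-\varphi_i(S;y)$. Moving each of the $\kappa(S)$ arcs by $\delta$ proves (3).

**Step 3: Canonical obstructions.** The *label* of a cell records which of its $2H$ nodes lie in $S$. An edge of $G[Q']$ is *broken* if its ends have different labels. Let $b(S)$ count the broken edges.

If $S$ separates no move arc within an adjacent pair $\{v,v'\}$, then for each $t$ the four nodes $\mathrm{dep}(v,t)$, $\mathrm{dep}(v',t)$, $\mathrm{arr}(v,t+1)$ and $\mathrm{arr}(v',t+1)$ lie on the same side. The edge $vv'$ is then unbroken. A move arc belongs to at most $\Delta$ adjacent pairs, so
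$$b(S)\le\Delta\kappa(S).\tag{4}$$

For each bad $u$, choose a sign $s_u$ for which $E_u(\cdot,s_u)$ takes a negative value. Let $S_u$ be a minimizer, with ties broken by the least value of $\sum_{a\in S}2^{\mathrm{index}(a)}$ for a fixed numbering of the nodes.

The function $E_u$ is a sum of terms for single arcs and nodes. Terms involving $Q\setminus W_j$ do not depend on $u$, and involve no cells of $W_j$ outside $D_j$. The tie-breaking rule is additive. Therefore:

> The part of $S_u$ outside $W_j$ is determined by $s_u$ and the labels on $D_j$.

Call $S_u$ *small* if $b(S_u)<k/8$, and *large* otherwise.

**Step 4: Excluding small obstructions.** The fences are disjoint. So a small $S_u$ breaks no edge in some fence $D_j$ with $j\le k/2$. It also breaks no edge in more than three quarters of the fences with $i>k/2$.

Labels are constant on each component of an unbroken fence. Thus there are at most $k\,4^{HJ}$ possibilities for $s_u$, $j$ and the labels on $D_j$. By Step 3, each possibility determines which fences with $i>k/2$ are unbroken.

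Draw $HJ+\lceil\log_2k\rceil$ of these later fences independently and uniformly. By a union bound, with positive probability every small $S_u$ leaves a drawn fence unbroken. Fix such a draw.

For each drawn fence $D_i$, each of its components, and each of the $2H$ node types, test $\varphi_i(A;\cdot)$, where $A$ is the set of nodes of that type in that component.

Suppose a candidate passes these tests but has a bad restriction $u$ with $S_u$ small. On some drawn fence, $S_u$ is a disjoint union of at most $2HJ$ tested sets. By (2) and (3),
$$E_u(S_u,s_u)\ge\delta-4HJ\xi\ge0,$$
a contradiction.

**Step 5: Excluding large obstructions.** Let $u$ be the output of DECODE for the current tests. If $u$ is bad, then $S=S_u$ is large, and (4) gives $\kappa(S)\ge k/(8\Delta)$.

By (2) and (4), some fence $D_i$ contains at most $\Delta m/(\delta k)\le60\Delta^2H/\delta$ broken edges. The labels on $D_i$ are specified by listing those edges and one label for each component left after their deletion. So $\varphi_i(S;\cdot)$ has a short description. Test it, and let $u'$ be the new output.

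By (3), $E_{u'}(S,s_u)\ge\delta\kappa(S)-2\xi\ge\delta\kappa(S)/2$, whereas $E_u(S,s_u)<0$. By (1),
$$\|u'-u\|_1\ge\frac{\delta k}{16\Delta}.$$
The point $u$ has least norm in a convex set that contains $u'$. Hence
$$\|u'\|_2^2\ge\|u\|_2^2+\|u'-u\|_2^2\ge\|u\|_2^2+\frac1m\Big(\frac{\delta k}{16\Delta}\Big)^2.$$
Squared norms never exceed $m$. After at most $(16\Delta m/(\delta k))^2\le(960\Delta^2H/\delta)^2$ rounds, the output is therefore good. Each constant $c$ needs $O(\log(HN/\xi))$ bits, so the whole list has the claimed length. ∎

### B.2 Separators with Room for Fences

Let $G[R]$ be a connected plane graph with at least two cells. Put a new vertex in every face and join it to each corner of that face. This gives a triangulation $T$ of the sphere with at most $3N$ vertices. It has no loops but may have parallel edges.

Distances and closed balls $B(z,r)$ now refer to $T$. Break ties between paths by giving the $i$-th edge an extra length $2^{-i}$. This selects one *canonical* shortest path between any two vertices, and subpaths of canonical paths are canonical.

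Let $\mu$ be a probability measure on $R$, and let $0<\eta<1/2$. Define $\rho(z)$ as the least integer $r\ge0$ for which every component of $T-B(z,r)$ has mass less than $1-\eta$. If $\rho(z)\ge1$, let $O_z$ be the component of $T-B(z,\rho(z)-1)$ of mass at least $1-\eta$. A *spoke from $z$* is a canonical path that starts at $z$ and has at most $\rho(z)$ edges.

**Lemma B.2.** *There are at most $\Lambda=O(\eta^{-1/2}\log N)$ spokes whose deletion leaves only components of mass at most $1/2$.*

*Proof.* Call a component *heavy* if its mass exceeds $1/2$. We may assume that deleting any two spokes leaves a heavy component. Put $B_z=B(z,\rho(z))$. The spokes from $z$ form a spanning tree of $T[B_z]$.

Call a component of $T-B_z$ *light* if it is disjoint from the heavy component left by some two spokes from $z$. We claim that at most one component is not light.

Inside a face of $T[B_z]$, any two triangles are joined by a sequence of triangles in which consecutive ones share an edge with an end outside $B_z$. The vertices of a triangle are pairwise adjacent, so the face contains at most one component of $T-B_z$. Two distinct components thus lie in distinct faces. The non-tree edges form a spanning tree of the dual of $T[B_z]$, so some fundamental cycle separates these faces. Two spokes cover its vertices, and the heavy component they leave misses one of the two components. This proves the claim.

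Let $F_z$ be $B_z$ together with its light components. It is connected. Its complement is empty or a single component of $T-B_z$, so $\mu(F_z)>\eta$. Choose a pairwise disjoint family of sets $F_z$ whose union $U$ has as many vertices as possible. The family has fewer than $1/\eta$ members.

Every ball $B_z$ meets $U$. Otherwise each member, being connected, would lie in one component of $T-B_z$. It would then be contained in $F_z$ or disjoint from it. Replacing the members inside $F_z$ by $F_z$ would enlarge $U$.

The shortest paths to $U$ define a rooted forest on the vertices outside $U$. Since $\mathrm{dist}(z,U)\le\rho(z)$, the path from $z$ to any ancestor is a spoke. Add to this forest the tree of spokes of $B_z$ for each member $F_z$.

Partition the forest into vertical paths by joining each non-leaf vertex to a child with the most descendants. Every path to a root meets $O(\log N)$ parts, and each part lies in a spoke. Contract each part, and contract each light component of each member. In the resulting planar graph, every vertex is within distance $O(\log N)$ of one of fewer than $1/\eta$ centers.

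A planar graph whose vertices all lie within distance $r\ge1$ of $h$ centers has treewidth $O(r\sqrt h)$ (Demaine et al. 2005). So some set $Z$ of $O(\eta^{-1/2}\log N)$ contracted vertices leaves no heavy component.

For each path in $Z$, take a spoke containing it. For each light component in $Z$, take the two spokes that witness its lightness. A heavy component left by all these spokes would avoid every set contracted to a vertex of $Z$. Its image would be connected, disjoint from $Z$ and of mass above $1/2$, a contradiction. ∎

**Lemma B.3.** *Put $J=48\Delta\Lambda+1$. Every spoke from $z$ splits into $O(\log N)$ pieces. Each piece is either a single vertex or a path $\Pi$ with the following property. Whenever $Q\subseteq R$ and $R\setminus Q$ is covered by $\Lambda$ spokes, $\Pi\cap Q$ has a fence system in $Q$ with $W_k\cap O_z=\emptyset$. Given $R$ and $Q$, the pieces and fences can be computed in polynomial time from $O(\log N)$ bits.*

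*Proof.* Write the spoke as $z=z_0,z_1,\dots$. Let $z_j$ be its first unassigned vertex, and put $d=\rho(z)-j$. If $d<24$, make each remaining vertex a piece. Otherwise let $\Pi$ consist of the next $a=\lfloor d/2\rfloor$ vertices, or all that remain if there are fewer. This produces $O(\log N)$ pieces.

The ball $B(z_j,d-1)$ lies in $B(z,\rho(z)-1)$ and so misses $O_z$. For $r\le d-1$, let $O(r)$ be the component of $T-B(z_j,r)$ containing $O_z$. Let $C(r)$ be the set of vertices outside $O(r)$ that are adjacent to it. They are at distance exactly $r$ from $z_j$.

The set $C(r)$ is connected in $T$. Indeed, both $O(r)$ and its complement are connected, so the edges between them form a cycle in the dual. Consecutive edges share a triangle, so their ends in $C(r)$ are equal or adjacent.

Form $D(r)$ from $C(r)$ by replacing each face vertex with all cells on that face. Face boundaries are connected and no two face vertices are adjacent, so $D(r)$ is connected in $G[R]$. Its cells are at distance between $r-1$ and $r+1$ from $z_j$, and they lie in $O(r-2)$.

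Put $W(r)=(R\setminus O(r))\cup D(r)$. Every cell of $W(r)$ with a neighbor in $R\setminus W(r)$ belongs to $D(r)$. Also, $W(r)$ misses $O(r+1)$.

Let $k=2\lfloor d/24\rfloor$, so $d/24\le k\le d/12$ and $|\Pi|\le12k$. Use the radii $r_i=a+3i-2$ for $1\le i\le2k$. They satisfy $r_i+1\le d-1$. The sets $W(r_i)$ are nested, contain $\Pi\cap R$, and miss $O_z$. Each $D(r_i)$ misses $\Pi$ and all earlier sets $W(r_{i'})$.

A shortest path has at most $2d-1\le48k$ vertices in $B(z_j,d-1)$. The $2k$ disjoint sets $D(r_i)$ therefore contain at most $48\Lambda k$ cells of $R\setminus Q$ in total. Keep the $k$ of them with the fewest such cells. Each has at most $48\Lambda$, so its intersection with $Q$ has at most $J$ components. Intersecting all sets with $Q$ gives the fence system.

The construction needs only the ends of the spoke, the number $\rho(z)$, and one vertex of $O_z$. ∎

### B.3 Proof of Theorem 6.1

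**Parameters.** Assume first that $G$ is planar. Set $L=\lceil\log_2(3N(H+1)/\epsilon)\rceil+1$. Since $\Lambda\eta=O(\sqrt\eta\log N)$, we can choose $1/\eta=\mathrm{poly}(H,1/\epsilon,\log N)$ so that
$$\lambda:=(H+1)\Lambda\eta\le\frac{\epsilon}{3L}.$$
Let $\Gamma=O(\Lambda\log N)$ bound the total number of pieces of $\Lambda$ spokes, and set $\delta=\sigma_0/(L\Gamma)$.

An advice string specifies the spokes as in Lemma B.3, the tests for each piece as in Lemma B.1, and at most $H+1$ routes for each single-cell piece. Its length is $\mathrm{poly}(H,\Delta,1/\epsilon,\log N)$. We run PLAN$(V(G),I^0,0)$ and apply Lemma A.2 to the result.

**Feasibility.** Whenever PLAN$(R,I,j)$ returns $\mathcal R$, it also returns an $(R,I[\mathcal R])$-flow. Each decoded vector satisfies the equations at $P$ and the bounds then in force. Later steps keep its values fixed, and later routes avoid $P$. Distinct components of $G[Q]$ share no arcs. So the claim follows by induction.

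**Reward.** Assume $\mathrm{OPT}>0$. Take an optimal plan and discard its routes of reward below $\epsilon\,\mathrm{OPT}/(3N)$. This loses at most $\epsilon\,\mathrm{OPT}/3$.

For a set $\mathcal R^*$ of the remaining routes, give each cell a mass equal to the total reward of the routes in $\mathcal R^*$ that visit it. The total mass lies between $w(\mathcal R^*)$ and $(H+1)w(\mathcal R^*)$. We prove the following by downward induction on $j$.

> Suppose $\mathcal R^*$ lies inside $R$, its total mass is at most $2^{-j}(H+1)\mathrm{OPT}$, and there is an $(R,I[\mathcal R^*])$-flow with slack $\sigma_0-j\Gamma\delta$. Then PLAN$(R,I,j)$ returns reward at least $(1-(L-j)\lambda)\,w(\mathcal R^*)$.

If $\mathcal R^*$ is empty, step 1 of the algorithm suffices. By the choice of $L$, this covers $j=L$. If $R$ is a single cell, commit $\mathcal R^*$ and cut that cell.

Otherwise apply Lemma B.2 to the normalized mass. For each resulting spoke from a vertex $z$ with $\rho(z)\ge1$, drop all routes that visit a cell outside $O_z$. This loses at most $\lambda w(\mathcal R^*)$ and only relaxes the bounds.

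Process the pieces of the spokes in order, with $P$ the intersection of the piece with the current $Q$. Skip pieces for which $P$ is empty. Let $I^*$ be the current bounds $I'$ tightened by all surviving routes not yet committed. We maintain two invariants after $i$ cuts: those routes lie inside $Q$, and there is a $(Q,I^*)$-flow with slack $\sigma_0-(j\Gamma+i)\delta$.

- At a single-cell piece, commit all of those routes that visit the cell. There are at most $H+1$, since they belong to one plan. Then Lemma B.1(a) applies.
- At any other piece, those routes lie in $O_z$ and so avoid $W_k$. Then Lemmas B.3 and B.1(b) apply.

In both cases, suitable tests preserve the invariants. At the end, each uncommitted surviving route lies in one component of $G[Q]$, and each component has at most half the mass. By induction, this advice string yields reward at least
$$(1-(L-j-1)\lambda)(1-\lambda)\,w(\mathcal R^*)\ge(1-(L-j)\lambda)\,w(\mathcal R^*).$$

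Lemma A.1 supplies the hypothesis at $j=0$. After Lemma A.2, the plan has reward at least $(1-\epsilon/3)^3\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

**Running time.** The recursion has depth $L$, and each call makes at most $N$ recursive calls per advice string. The optimality conditions of DECODE have bounded integer coefficients, with the bounds and test values on the right-hand side. By Cramer's rule, each cut adds only polynomially many bits to a common denominator. This gives the stated time.

**Deleting $q$ cells.** Take $\delta=\sigma_0/(q+L\Gamma)$. First cut the $q$ given cells one at a time by Lemma B.1(a), enumerating the tests and the at most $H+1$ routes through each. No route is dropped, and slack $q\delta$ is used. The remaining components are planar, and the argument above applies with initial slack $\sigma_0-q\delta$. ∎

### B.4 Proof of Theorem 6.2

Let $w(p)$ be the discounted reward of route $p$ at times $0,\dots,H$. Then
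$$V^*(s)-\frac{\gamma^H}{1-\gamma}\le\mathrm{OPT}\le\frac1{1-\gamma}.$$
So the computed plan earns at least $V^*(s)-e$, where $e=(\epsilon_1+\gamma^H)/(1-\gamma)$.

Let $r$ be its reward before time $\alpha$, and let $s'$ be the state at time $\alpha$. The rest of the plan, followed by waiting, is a collision-free motion from $s'$. Hence
$$V^*(s)\le r+\gamma^\alpha V^*(s')+e.$$
Iterating gives a loss of at most $e/(1-\gamma^\alpha)\le e/(1-\gamma)$. For the last claim, take $\epsilon_1=\epsilon(1-\gamma)^2/2$ and the least $H$ with $\gamma^H\le\epsilon_1$. ∎

### B.5 Proof of Theorem 4.1

We reduce from 3CNF formulas in which each variable occurs five times. For some $c_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $c_0$ fraction of the clauses (Feige 1998).

Replace each clause $x\vee y\vee z$ with two constraints, on $(x,y,p,q)$ and on $(\neg p,z,f,q')$. Each requires exactly two of its four literals to be true. The variables $p,q,q',f$ are private to the clause, and $f$ must be false. The first constraint can be met exactly when $x+y+p\in\{1,2\}$, and the second exactly when $p=0$ or $z=1$. So both can be met exactly when the clause holds.

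**A cycle packing problem.** Build a cubic multigraph $K$ whose edges have a *worth* in each direction.

- A variable with $r$ occurrences gets a directed cycle on vertices $1,\dots,2r$. Its edges are worth 1 forward and 0 backward. For each variable $f$, the edge from 2 to 1 is instead worth 0 in both directions.
- A constraint gets two 4-cycles, called main and mirror, each with one vertex per literal. Their edges are worth 1 in both directions.
- For the $i$-th occurrence of a variable, *links* join vertex $2i-1$ to the main cycle and vertex $2i$ to the mirror cycle. For a negated occurrence, the two roles are exchanged. Links are worth 2 in both directions.

The number $\nu$ of vertices is linear in the number of clauses. A *packing* is a set of vertex-disjoint cycles of the underlying multigraph, each given an orientation. Let $M$ be the largest worth of a packing.

The edges used at a vertex have total worth at most 3. Call the vertex *perfect* if equality holds. The worth of a packing is half the sum of these totals.

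If all vertices of a variable cycle are perfect, then all its links are used, together with a perfect matching of forward edges. Call the variable true if these edges run from even to odd vertices, and false otherwise. Then $f$ is false, and a link points into a main cycle exactly when its literal is true. If all vertices of a main cycle are perfect, then all four links are used, so exactly two point in.

Each imperfect vertex affects at most five clauses and lowers the worth by at least $1/2$. In the unsatisfiable case, therefore, $M\le3\nu/2-c\nu$ for a constant $c>0$.

Conversely, a satisfying assignment directs two links into and two links out of every constraint cycle. One of that cycle's two perfect matchings pairs entries with exits. So every vertex can be made perfect, and $M=3\nu/2$.

**The map.** Choose an integer $d$ with $\gamma^d\le c/40$, and put $\ell=20d\nu$. On the lower floor, represent vertex $i$ by the cells $(6i,0),\dots,(6i+4,0)$. Attach three columns at $x=6i,\,6i+2,\,6i+4$, one for each incident edge. The two columns for edge number $j$ end at height $\ell+2j$. Join their tops by lifts to the ends of a row on the upper floor.

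This map is a subdivision of $K$. Each edge becomes a corridor with between $2\ell$ and $3\ell$ cells. Fill every cell with an agent, so $n\le5\nu\ell$.

For each edge and each direction of worth $a$, select $a\ell/4$ agents of that corridor, all more than $2d$ cells from its ends. Use different agents for the two directions. Give each selected agent one goal, $d$ cells ahead in its direction. All other agents have no goals.

**The value.** On a full map, a collision-free step is a permutation without swaps. It therefore rotates the corridors of a packing. Repeating a best packing $d$ times earns $\gamma^dM\ell/(4n)$.

For an upper bound, fix any motion and a selected agent. Let $\beta$ be the fraction of the first $d$ steps in which its corridor moves in its direction. Suppose it first reaches its goal at time $d+j$.

If $j\ge d$, it earns at most $\gamma^{2d}/n$. If $j<d$, it has stayed in its corridor and made at least $d-j$ forward moves during the first $d$ steps. Convexity then gives
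$$\gamma^j\le(1-j/d)+\gamma^d\le\beta+\gamma^d.$$
In all cases it earns at most $\gamma^d(\beta+\gamma^d)/n$. The values $\beta$ sum to at most $M\ell/4$, since each step is a packing. Therefore
$$\gamma^d\,\frac{M\ell}{4n}\le V^*(s)\le\gamma^d\,\frac{M\ell}{4n}+\gamma^{2d}.$$
The same bounds hold for every window of length $H\ge d$.

The two cases are separated by at least $\gamma^d(c/20-\gamma^d)\ge c\gamma^d/40$. Taking $\epsilon=c\gamma^d/100$ proves the theorem. ∎
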